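\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathsf E}

\title{\textbf{A Short Proof of the Luz--Moklyachuk Forecasting Formulas
for Sequences with Multiplicative Seasonal Increments Observed with Noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We consider the optimal linear forecast of a functional of a vector sequence
with stationary multiplicative seasonal increments whose past is observed with
an uncorrelated stationary noise. The spectral densities are known and satisfy
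the minimality condition, and the coefficients of the functional, rewritten in
terms of increments, are summable. We give a short proof of the formulas of Luz
and Moklyachuk for the spectral characteristic and the mean square error of the
forecast. Both are read off from one decomposition into three orthogonal terms,
without spectral factorization or Hardy space theory. The block Toeplitz
operator in the formulas is inverted on its energy space. This gives the usual
inverse when the operator is bounded and invertible on $\ell_2$, and a long
memory example shows that $\ell_2$ is too small in general.

\medskip
\noindent\textbf{Keywords:} seasonal increments, optimal linear forecast,
minimality condition, dual sequence, Toeplitz operator

\medskip
\noindent\textbf{AMS Subject Classification:}
Primary: 60G25, 60G10, Secondary: 60G35, 62M20

\section{Introduction}

Time series with trends and seasonal patterns are commonly modelled by
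sequences that become stationary after differencing, as in the seasonal models
of Box and Jenkins \cite{BJ}. Yaglom \cite{Yaglom} developed the spectral theory
of stationary increments, Hosking \cite{Hosking} described long memory by
fractional differences, and Gladyshev \cite{Gladyshev} reduced periodically
correlated sequences to stationary vector ones. Luz and Moklyachuk \cite{LM20}
combined these features in sequences with periodically stationary generalized
multiple (GM) increments.

In \cite{LM} the same authors forecast such sequences from noisy observations.
Their main result, Theorem 3.1, expresses the forecast and its error through
three block Toeplitz matrices $\mathbf P$, $\mathbf T$, $\mathbf Q$. Their other
forecasting formulas and their minimax equations start from it. The derivation
follows Kolmogorov \cite{Kolmogorov}. The two conditions defining a projection
are turned into an infinite linear system. Its solution is inserted into a sum
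of two matrix integrals, which is then equated to a quadratic form. We know of
no other proof of the theorem.

Another approach to prediction uses the sequence biorthogonal to a minimal one
(see Masani \cite{Masani}). Nakazi \cite{Nakazi} and Miamee and Pourahmadi
\cite{MP} developed the corresponding duality between the spaces $L_2(w)$ and
$L_2(w^{-1})$. Two works are closest to ours. Kasahara, Pourahmadi and Inoue
\cite[Lemma 2.5]{KPI} expand the prediction error for a finite family in the dual
variables. Frank and Klotz \cite[Theorem 3.11]{FK} prove, for matrix weights, the
completeness property needed to do this on a half-line; the scalar case is in
\cite{MP}. They deduce it from the theorem of Salehi and Taylor \cite{ST} that
positive matrix functions of the class $H^{1/2}$ are constant.

In this article we apply the duality to Theorem 3.1 of \cite{LM}. The target is
split into three orthogonal terms: the forecast, a combination of future dual
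variables, and the residual of Wiener's two-sided filter \cite{Wiener}. The
matrix $\mathbf P$ is the Gram matrix of the dual variables, and $\mathbf Q$
gives the variance of the residual. The error formula is therefore Pythagoras'
theorem, and no integral has to be expanded. The completeness property of
\cite{FK} is proved directly from Fej\'er's theorem. No result of \cite{LM} or
of the papers on duality is assumed, and no hypothesis is added.

One point of the statement needs care. In \cite{LM} the operator $\mathbf P$ is
regarded as invertible on $\ell_2$, but under the hypotheses of that paper the
linear system may have no solution in $\ell_2$ (Example \ref{ex}). We invert
$\mathbf P$ on its energy space, where the formulas always hold. If
$\mathbf P$ is bounded and invertible on $\ell_2$, the two readings agree
(Remark \ref{rem}).

Section \ref{sec2} contains the definitions and the completeness lemma.
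In Section \ref{sec3} we derive the theorem in three stages and apply it to
sequences with periodically stationary increments.

\section{Stochastic sequences with stationary GM increments}\label{sec2}

\subsection{Definition and spectral representation}\label{sec21}

Vectors are columns in $\mathbb C^T$, with the standard basis
$\delta_1,\dots,\delta_T$. Integrals are over $[-\pi,\pi)$, and spectral
densities are taken with respect to $d\sigma=d\lambda/2\pi$. We write
$[\varphi]_k=\int\varphi\, e^{-ik\lambda}d\sigma$ for Fourier coefficients.
Given positive integers $\mu_j,s_j,d_j$, $1\le j\le r$, put
\[
\chi(z)=\prod_{j=1}^r(1-z^{\mu_js_j})^{d_j}=\sum_{k=0}^{n}e(k)z^k,
\qquad
\beta=\prod_{j=1}^r\ \prod_{|k|\le s_j/2}(i\lambda-2\pi ik/s_j)^{d_j}.
\]
Without an argument, $\chi$ means $\chi(e^{-i\lambda})$.

\begin{definition}
A vector sequence $\xi(m)$, $m\in\mathbb Z$, has centred stationary GM
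increments with spectral density $f$ if $\sum_ke(k)\xi(m-k)$ is a centred
stationary sequence with spectral density $|\chi/\beta|^2f$.
\end{definition}

Let $\xi$ be such a sequence. Let $\eta$ be a centred stationary sequence with
spectral density $g$, uncorrelated with the increments of $\xi$, and put
$\zeta=\xi+\eta$. The increments $y(m)=\sum_ke(k)\zeta(m-k)$ have the
integrable spectral density
\[
w=|\chi/\beta|^2p,\qquad p=f+|\beta|^2g .
\]
Let $L_2(w)$ be the Hilbert space of vector functions with the inner product
$(\varphi_1,\varphi_2)_w=\int\varphi_1^\top w\,\overline{\varphi_2}\,d\sigma$.
Denote the random spectral measures of the increments of $\xi$ and of the noise
by $(\chi/\beta)dZ_\xi$ and $dZ_\eta$, and put $dZ=dZ_\xi+\beta\,dZ_\eta$.
By the spectral representation of stationary sequences \cite{Rozanov}, the map
\begin{equation}\label{Y}
Y(\varphi)=\int\frac{\chi}{\beta}\,\varphi^\top dZ
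=\int\frac{\chi}{\beta}\,\varphi^\top dZ_\xi+\int\chi\,\varphi^\top dZ_\eta
\end{equation}
is an isometry of $L_2(w)$ into $L_2(\Omega)$, and
$Y(e^{ik\lambda}\delta_l)=y_l(k)$. It takes the closed span $L_2^{0-}(w)$ of the
functions $e^{ik\lambda}\delta_l$, $k<0$, onto the closed span $H^{0-}$ of the
variables $y_l(k)$, $k<0$.

\subsection{The dual subspace of a minimal sequence}

From now on we assume the minimality condition
\begin{equation}\label{min}
\int\operatorname{Tr}w^{-1}\,d\sigma<\infty .
\end{equation}
For $\varphi\in L_2(w)$ both $\varphi$ and $w^\top\varphi$ are integrable. This
follows by the Cauchy--Schwarz inequality from
$\|\varphi\|^2\le(\operatorname{Tr}w^{-1})\,\varphi^\top w\overline\varphi$ and
$\|w^\top\varphi\|^2\le(\operatorname{Tr}w)\,\varphi^\top w\overline\varphi$.
If $C=\sum_{k\ge0}c(k)e^{ik\lambda}$ is a vector polynomial, then
$(w^{-1})^\top C\in L_2(w)$ by \eqref{min}, and the weight cancels in the inner
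product:
\begin{equation}\label{dual}
\big(\varphi,(w^{-1})^\top C\big)_w=\sum_{k\ge0}[\varphi]_k^\top\,\overline{c(k)} .
\end{equation}
Let $K$ be the closure in $L_2(w)$ of these functions $(w^{-1})^\top C$.

The statement of the next lemma is due to Frank and Klotz \cite{FK}. Our proof
borrows the classical device of damping by an outer function (see
\cite[Chapter 2]{Duren}), but needs only the following facts
\cite[Chapter I]{Katznelson}. The Fej\'er means of an integrable function are
its averages against a nonnegative kernel, and they converge to it almost
everywhere.

\begin{lemma}\label{key}
Under condition \eqref{min}, $L_2(w)=L_2^{0-}(w)\oplus K$.
\end{lemma}

\begin{proof}
Call an integrable $\varphi$ a \emph{past function} if $[\varphi]_k=0$ for all
$k\ge0$. By \eqref{dual}, $K^\perp$ consists of the past functions in $L_2(w)$,
so it contains $L_2^{0-}(w)$. Conversely, let $\varphi\in K^\perp$. If $\varphi$
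is bounded, its Fej\'er means lie in $L_2^{0-}(w)$ and converge to it boundedly
almost everywhere. Hence $\varphi\in L_2^{0-}(w)$.

In general $u=\|\varphi\|^{1/2}$ is square integrable, and it is the real part of
\[
U=[u]_0+2\sum_{k<0}[u]_ke^{ik\lambda}\in L_2(d\sigma).
\]
The Fej\'er means $U_N$ of $U$ are polynomials in $e^{-i\lambda}$ with
$\operatorname{Re}U_N\ge0$. So, for $t>0$, $e^{-tU_N}\varphi$ is a past function
(expand the exponential) dominated by $\|\varphi\|$. Its limit $e^{-tU}\varphi$
is then a past function too. This limit has the bounded norm $u^2e^{-tu}$, so it
lies in $L_2^{0-}(w)$ by the first case. Finally, $|e^{-tU}|\le1$, and dominated
convergence gives $e^{-tU}\varphi\to\varphi$ in $L_2(w)$ as $t\downarrow0$.
\end{proof}

Let $\mathbf P$ be the matrix with the blocks
$P_{j,k}=[(w^{-1})^\top]_{j-k}$, $j,k\ge0$. To specify its domain, associate with
$\kappa\in K$ the function $C=w^\top\kappa$ and the coefficients $c(k)=[C]_k$.
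Their components are
\begin{equation}\label{coord}
c_l(k)=(\kappa,e^{ik\lambda}\delta_l)_w .
\end{equation}
They vanish for $k<0$, so $\mathbf c=(c(k))_{k\ge0}$ determines $C$ and $\kappa$.
These sequences $\mathbf c$ form the \emph{energy space} $\mathcal E$. For
finitely supported $\mathbf c$, with
$\langle\mathbf x,\mathbf c\rangle=\sum_kx(k)^\top\overline{c(k)}$, we have
\begin{equation}\label{P}
(\mathbf P\mathbf c)_j=[\kappa]_j\quad(j\ge0),\qquad
\langle\mathbf P\mathbf c,\mathbf c\rangle=\|\kappa\|_w^2 .
\end{equation}
The right-hand sides are continuous in $\kappa$, and they extend the left-hand
sides to all of $\mathcal E$. The operator $\mathbf P$ is injective on
$\mathcal E$, since $\mathbf P\mathbf c=0$ means $\kappa\perp K$ by \eqref{dual}.
We write $\mathbf P^{-1}$ for its inverse, defined on $\mathbf P\mathcal E$.

\section{Duality method of forecasting}\label{sec3}

\subsection{Forecasting of vector sequences with stationary GM increments}

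\textbf{Forecasting problem.} Given $\zeta(m)$ for $m\le-1$, we seek the linear
estimate of
\[
A\xi=\sum_{k\ge0}a(k)^\top\xi(k)
\]
with the least mean square error. Let $1/\chi(z)=\sum_{k\ge0}d(k)z^k$. We assume
that the series
\begin{equation}\label{cond}
b(k)=\sum_{m\ge k}d(m-k)a(m)\quad\text{converge and}\quad
\sum_{k\ge0}\|b(k)\|<\infty .
\end{equation}
The sequence $\mathbf b$ is denoted by $D^{\overline\mu}\mathbf a$ in \cite{LM},
and \eqref{cond} is one of the four summability conditions imposed there. Let
$S$ be the shift, $(S\mathbf b)(k)=b(k+1)$. Since $\chi(z)\sum_k d(k)z^k=1$, we
have $\mathbf a=\chi(S)\mathbf b$, so $\mathbf a$ is summable as well. Put
\[
A=\sum_{k\ge0}a(k)e^{ik\lambda},\qquad
B=\sum_{k\ge0}b(k)e^{ik\lambda},\qquad
A_\mu=\overline\chi A=\sum_{k\ge0}a_\mu(k)e^{ik\lambda}.
\]
Let $\mathbf T$ and $\mathbf Q$ have the blocks
\[
T_{j,k}=[(gw^{-1})^\top]_{j-k},\qquad
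Q_{j,k}=[(fp^{-1}g)^\top]_{j-k},\qquad j,k\ge0 .
\]
Only the product $\mathbf T\mathbf a_\mu$ will occur. It is given by
\begin{equation}\label{T}
(\mathbf T\mathbf a_\mu)_j=[\psi]_j,\qquad\psi^\top=A_\mu^\top gw^{-1}.
\end{equation}
We shall see that $\psi$ is always integrable, so \eqref{T} defines this product
even if $gw^{-1}$ is not.

\medskip
\emph{Stage (i): passage to increments.}
The values $\xi(k)$ may grow, and \cite{LM} does not specify how the series
$A\xi$ converges. We take its Abel sum, the limit in probability of
$\sum_k t^ka(k)^\top\xi(k)$ as $t\uparrow1$. By Abel's theorem, this is the
ordinary sum whenever the latter exists almost surely or in mean square. The
following identity is Lemma 3.1 of \cite{LM}.

\begin{lemma}\label{parts}
Under condition \eqref{cond}, the sum $A\xi$ exists and equals $H\xi-V\zeta$,
where
\[
H\xi=Y(B)-A\eta,\qquad
V\zeta=\sum_{k=-n}^{-1}v(k)^\top\zeta(k),\qquad
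v(k)=\sum_{l=0}^{k+n}e(l-k)b(l).
\]
\end{lemma}

\begin{proof}
Almost surely $\sum_{k\ge0}(k+1)^{-2}\|y(k)\|<\infty$. The zeros of $\chi(z)$ lie
on the unit circle, so $\zeta(k)$ grows at most polynomially. If $\mathbf b$
decays geometrically, we may thus collect the coefficients of each $\zeta(k)$:
\[
\sum_{k\ge0}b(k)^\top y(k)
=\sum_{k\ge0}(\chi(S)\mathbf b)(k)^\top\zeta(k)+V\zeta .
\]
In general apply this identity to $b_t(k)=t^k(R_t\mathbf b)(k)$, where
$R_t=\chi(S)\chi(tS)^{-1}$ and $0<t<1$. Then $(\chi(S)\mathbf b_t)(k)=t^ka(k)$.
The operator $R_t$ is a product of factors
$I-(1-t^s)\sum_{j\ge1}t^{s(j-1)}S^{sj}$. On $\ell_1$ each factor has norm at most
$2$ and tends strongly to $I$, because $S^j\to0$ strongly. Hence
$\mathbf b_t\to\mathbf b$ in $\ell_1$, and in the limit $Y(B)=A\zeta+V\zeta$.
Now subtract $A\eta=\sum_k a(k)^\top\eta(k)$.
\end{proof}

The term $V\zeta$ is observed. As in \cite{LM}, the linear estimates of $A\xi$
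are the variables $\widehat H-V\zeta$ with $\widehat H\in H^{0-}$. The optimal
$\widehat H$ is the projection of $H\xi$ on $H^{0-}$.

\medskip
\emph{Stage (ii): the two-sided filter.}
From $0\le|\chi|^2g\le w$ we get $|\chi|^2gw^{-1}g\le g$, so
\[
\psi^\top w\,\overline\psi=|\chi|^2A^\top gw^{-1}g\,\overline A
\le A^\top g\,\overline A
\]
and $\psi\in L_2(w)$. By \eqref{Y}, every $\varphi\in L_2(w)$ satisfies
\[
\E\,A\eta\,\overline{Y(\varphi)}
=\int A_\mu^\top g\,\overline\varphi\,d\sigma=(\psi,\varphi)_w .
\]
Thus $\rho=Y(\psi)-A\eta$ is orthogonal to the range of $Y$. Since
$g-|\chi|^2gw^{-1}g=(p-|\beta|^2g)p^{-1}g=fp^{-1}g$,
\begin{equation}\label{Q}
\E|\rho|^2=\E|A\eta|^2-\|\psi\|_w^2
=\int A^\top fp^{-1}g\,\overline A\,d\sigma
=\langle\mathbf Q\mathbf a,\mathbf a\rangle .
\end{equation}

\medskip
\emph{Stage (iii): the orthogonal decomposition.}
By Lemma \ref{key}, $B-\psi=\varphi+\kappa$ with $\varphi\in L_2^{0-}(w)$ and
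$\kappa=(w^{-1})^\top C\in K$. Therefore
\begin{equation}\label{three}
H\xi=Y(\varphi)+Y(\kappa)+\rho .
\end{equation}
The first term lies in $H^{0-}$. The other two are orthogonal to $H^{0-}$ and to
each other. So $Y(\varphi)$ is the projection, and the mean square error is
$\|\kappa\|_w^2+\E|\rho|^2$. For $j\ge0$ we have $[\varphi]_j=0$, that is,
$[\kappa]_j=b(j)-[\psi]_j$. By \eqref{P} and \eqref{T} this reads
\[
\mathbf P\mathbf c=\mathbf b-\mathbf T\mathbf a_\mu,\qquad
\|\kappa\|_w^2=\langle\mathbf b-\mathbf T\mathbf a_\mu,\mathbf c\rangle .
\]
Splitting $B$ and $\psi$ separately shows in the same way that $\mathbf b$ and
$\mathbf T\mathbf a_\mu$ each belong to $\mathbf P\mathcal E$. Put
$h=(\chi/\beta)(B-\psi-\kappa)$ and note that
$(\chi/\beta)w^{-1}=(\overline\beta/\overline\chi)p^{-1}$. We have proved
Theorem 3.1 of \cite{LM}.

\begin{theorem}\label{main}
Let $\xi$ have centred stationary GM increments with spectral density $f$, and
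let $\eta$ be a centred stationary sequence with spectral density $g$,
uncorrelated with these increments. Assume \eqref{min} and \eqref{cond}. Then
\[
\mathbf c=\mathbf P^{-1}\mathbf b-\mathbf P^{-1}\mathbf T\mathbf a_\mu\in\mathcal E
\]
is well defined. Let $C$ be the integrable function with the Fourier series
$\sum_{k\ge0}c(k)e^{ik\lambda}$. The optimal linear estimate of $A\xi$ from
$\zeta(m)=\xi(m)+\eta(m)$, $m\le-1$, is
\begin{equation}\label{est}
\widehat A\xi=\int h^\top dZ-\sum_{k=-n}^{-1}v(k)^\top\zeta(k),
\end{equation}
with the spectral characteristic
\begin{equation}\label{h}
h^\top=\frac{\chi}{\beta}\,B^\top
-\frac{\overline\beta}{\overline\chi}\,
\big(A_\mu^\top g+C^\top\big)\big(f+|\beta|^2g\big)^{-1}.
\end{equation}
Its mean square error is
\begin{equation}\label{err}
\Delta=\E|A\xi-\widehat A\xi|^2
=\big\langle\mathbf b-\mathbf T\mathbf a_\mu,\,
\mathbf P^{-1}\mathbf b-\mathbf P^{-1}\mathbf T\mathbf a_\mu\big\rangle
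+\langle\mathbf Q\mathbf a,\mathbf a\rangle .
\end{equation}
\end{theorem}

The integral form of the error given in \cite{LM} was not needed above, but it
follows at once.

\begin{corollary}
Under the conditions of Theorem \ref{main},
$\Delta=\int(r_f^\top f\,\overline{r_f}+r_g^\top g\,\overline{r_g})\,d\sigma$,
where
\[
r_f^\top=\frac{\overline\beta}{\overline\chi}\,(A_\mu^\top g+C^\top)p^{-1},\qquad
r_g^\top=\frac{1}{\overline\chi}\,(A_\mu^\top f-|\beta|^2C^\top)p^{-1}.
\]
\end{corollary}

\begin{proof}
We have $r_f=(\chi/\beta)B-h$ and $r_g=A-\beta r_f$. By \eqref{Y},
$A\xi-\widehat A\xi=\int r_f^\top dZ_\xi-\int r_g^\top dZ_\eta$, and the two
integrals are uncorrelated.
\end{proof}

\begin{remark}\label{rem}
Suppose that the matrix $\mathbf P$ is bounded on $\ell_2$. By \eqref{P}, the
truncations of any $\mathbf c\in\ell_2$ give a Cauchy sequence in $K$, and by
\eqref{coord} its limit has the coefficients $\mathbf c$. So
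$\ell_2\subset\mathcal E$, and on $\ell_2$ the expressions \eqref{P} are the
ordinary matrix product and inner product. If $\mathbf P$ is also invertible on
$\ell_2$, that inverse agrees with ours by injectivity.

In all cases the formulas can be evaluated with finite matrices. Let
$\mathbf P_N$ and $\mathbf x_N$ be the sections of $\mathbf P$ and
$\mathbf b-\mathbf T\mathbf a_\mu$ with indices $0,\dots,N$. By \eqref{dual},
$\mathbf P_N^{-1}\mathbf x_N$ is the coefficient vector of the projection of
$\kappa$ on the functions $(w^{-1})^\top C$ with $\deg C\le N$. These projections
converge to $\kappa$. Hence $\mathbf P_N^{-1}\mathbf x_N\to\mathbf c$
coordinatewise, and $\langle\mathbf x_N,\mathbf P_N^{-1}\mathbf x_N\rangle$
increases to the first term of \eqref{err}.
\end{remark}

\begin{example}\label{ex}
The space $\mathcal E$ cannot be replaced by $\ell_2$. Take $T=1$,
$\chi(z)=1-z$, $g=0$ and $w=|1-e^{-i\lambda}|^{-3/4}$. Then $w^{-1}$ is bounded,
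so \eqref{min} holds and $\mathbf P$ is bounded on $\ell_2$. The increments form
a fractional noise $y(k)=\sum_{m\ge0}\theta_m\varepsilon(k-m)$ with orthonormal
innovations $\varepsilon(k)$. The coefficients $\theta_m$ of $(1-z)^{-3/8}$ are
positive, decreasing and of exact order $m^{-5/8}$ \cite{Hosking}.

Let $b(k)=(k+1)^{-5/4}$ and $a(k)=b(k)-b(k+1)$. Then $0<a(k)<b(k)$,
$\sum b(k)<\infty$ and $\sum(k+1)b(k)^2<\infty$, so all the conditions of
\cite{LM} hold. The forecast error is
$Y(\kappa)=\sum_{m\ge0}\varepsilon(m)\sum_{j\ge m}\theta_{j-m}b(j)$. Using
\eqref{coord} and keeping the terms with $k\le j\le2k$, we find
\[
c(k)=\sum_{m=0}^k\theta_{k-m}\sum_{j\ge m}\theta_{j-m}b(j)
\ge(k+1)^2\theta_k\theta_{2k}b(2k)\asymp k^{-1/2}.
\]
Thus $\mathbf c\notin\ell_2$. Since $\mathbf P$ is injective on
$\mathcal E\supset\ell_2$, the system $\mathbf P\mathbf c=\mathbf b$ has no
solution in $\ell_2$.
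\end{example}

\subsection{Forecasting of sequences with periodically stationary increments}

A scalar sequence $\vartheta$ with periodically stationary GM increments of
period $T$, observed with a periodically stationary noise $\nu$, is treated by
grouping its values into blocks \cite{Gladyshev,LM20}. For scalar coefficients
$a^{(\vartheta)}(k)$ and $1\le l\le T$ put
\[
\xi_l(m)=\vartheta(mT+l-1),\quad
\eta_l(m)=\nu(mT+l-1),\quad
a_l(m)=a^{(\vartheta)}(mT+l-1).
\]
The negative times fill exactly the blocks with $m\le-1$. Moreover, condition
\eqref{cond} holds for every finitely supported $\mathbf a$. This gives the
finite and periodic versions of the theorem
\cite[Theorems 3.2, 3.4, 3.5]{LM}.

\begin{corollary}
Let the block sequences $\xi$ and $\eta$ be as in Subsection \ref{sec21} and
satisfy \eqref{min}. Suppose that $\mathbf a$ is finitely supported or, more
generally, satisfies \eqref{cond}. Then \eqref{est}--\eqref{err} give the optimal
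linear estimate of $\sum_{k\ge0}a^{(\vartheta)}(k)\vartheta(k)$, summed by
blocks, from $\vartheta(m)+\nu(m)$, $m\le-1$, together with its error.
\end{corollary}

\section{Conclusions}

For known spectral densities, under the minimality condition \eqref{min} and the
summability condition \eqref{cond}, the forecasting formulas of \cite{LM} follow
from the decomposition \eqref{three}. It also explains the two terms of the
error. The term with $\mathbf Q$ would remain if all increments were observed,
and the term with $\mathbf P^{-1}$ is the cost of not observing the future ones.
In general this inverse must be taken on a space other than $\ell_2$, and the
energy space always suffices. The factorized formulas, the cointegrated case and
the equations for least favourable densities in \cite{LM} are separate results
and have not been re-examined here.

\end{document}
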